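\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{An invariance principle using sufficiently rich signals:\\
how many frequencies it takes to excite an analytic system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a sum of $n+1$ sinusoids with rationally independent frequencies excites every real analytic single-input system with $n$ states: along a bounded solution, the output tends to zero only if the state approaches the set from which no input at all produces an output. If the system has an analytic, positive definite and proper weak Lyapunov function that does not depend on time, then $n$ frequencies give uniform global asymptotic stability whenever some input does. Both numbers are optimal, already for polynomial systems. The sufficient condition for stability extends to several inputs, to signals that need not be quasi-periodic and, under a condition on the Lie derivatives of the output, to smooth systems. We apply these results to persistency of excitation of nonlinear regressors, to the choice of Matrosov functions for polynomial systems, and to networks of passive integrators on arbitrary graphs.
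\end{abstract}

\section{Introduction}

For a time-invariant system with a weak Lyapunov function, the Krasovskii--LaSalle principle reduces asymptotic stability to a calculation. One differentiates the dissipation repeatedly and checks that the resulting functions vanish together only at the origin. For time-varying systems, the counterparts of this principle \cite{ART,LEEJIA} involve the solutions of all limiting equations. The nested Matrosov theorem of Teel, Lor\'{\i}a, Panteley and Popovi\'c \cite{TLPP,LPPT} avoids solutions, but leaves the user to find a family of auxiliary functions and a suitable condition of persistency of excitation (PE). In \cite{TLPP} both are found for chains of passive integrators, and no general rule is offered.

The underlying question is older. Time usually enters through a signal, such as a reference, a probing input or a channel gain:
\begin{equation}\label{sys}
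\dot x=f(x,w(t)),\qquad y=h(x,w(t)),\qquad x\in\R^n,\quad w(t)\in\R^m .
\end{equation}
The output $y$ may be a dissipation or a prediction error. One would like a condition on $w$ \emph{alone} under which $y$ cannot die out, except for reasons built into $f$ and $h$. For linear plants this is the theory of sufficient richness \cite{BOYSAS}. If the plant is stable and controllable, then $n+1$ spectral lines in a scalar input make $(x,w)$ persistently exciting, each sinusoid counting as two lines. For nonlinear systems, counting spectral lines is not enough.

\begin{example}\label{ex:intro}
Let $\dot x=-x+w$ and $w=\cos t$. The steady state is $x=(\cos t+\sin t)/2$, and the pair $(x,w)$ is PE. However,
\[
(2x-w)^2+w^2-1\equiv0 ,
\]
so the regressor $(1,x^2,xw,w^2)$ is not PE, although its entries are linearly independent functions and the plant is controllable. Adding harmonics does not remove the difficulty. If $w$ is any $2\pi$-periodic trigonometric polynomial, so is the steady state, and the two satisfy a polynomial relation. We shall see that $w=\cos t+\cos\sqrt2\,t$ admits no such relation, for this or any other accessible analytic plant of order one.
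\end{example}

Conditions for PE that can be checked in advance are known for special structures, such as bilinear systems \cite{DSK}, strict-feedback systems \cite{LINKAN}, and signals generated by autonomous systems \cite{PSA,SEMFRA}. A second line of work concerns universal inputs. Sussmann \cite{SUS} proved that a generic smooth input distinguishes all distinguishable states of an analytic system. Coron \cite{COR} obtained related results for smooth systems, and Sontag and Wang \cite{SONWAN} showed that one smooth input can serve all analytic systems. These theorems assert existence or genericity on a finite interval. They neither decide whether a given signal works nor give bounds that are uniform in time. The role of the exceptional inputs in stability and stabilization is studied, for bilinear systems, in \cite{BJN,SBSB}.

\subsection{Contributions of this paper}

We develop a theory of sufficient richness for (\ref{sys}) in which the condition on the signal depends only on the dimension of the state. The linear theory asks that the vector $(w,\dot w,\dots,w^{(n)})$ persistently span its ambient space. We ask that it persistently fill an open set. For a scalar sum of sinusoids this means exactly that $n+1$ of the frequencies are rationally independent. The amplitudes and phases play no role.

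For analytic systems, such a signal yields an invariance principle for bounded solutions. The limit set is computed from $f$ and $h$ as in the time-invariant case, without reference to the signal (Theorem~\ref{thm:lasalle}). For smooth systems whose output has a nonvanishing iterated Lie derivative at each relevant point, it yields PE of the output and, with uniform stability and a dissipation inequality, uniform global asymptotic stability (Theorems~\ref{thm:pe} and~\ref{thm:ugas}). An analytic weak Lyapunov function independent of time saves one frequency. For scalar inputs these counts are exact: every sum of sinusoids with fewer independent frequencies fails for some polynomial system (Theorem~\ref{thm:sharp}). To our knowledge, no frequency count valid for all analytic systems of a given order was known.

We then return to two questions of \cite{TLPP}. For single-input polynomial systems with a polynomial weak Lyapunov function, we show that a fixed formula gives a nested Matrosov family as soon as the frequencies avoid finitely many resonances, provided that some input stabilizes the system (Theorem~\ref{thm:periodic}). For smooth passive integrators joined by time-varying channels, we determine the graphs on which synchronized PE suffices for stability, and we show that under rich gains one damper suffices on every connected graph (Theorem~\ref{thm:graph}).

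Several ingredients are classical. The passage to limiting equations follows \cite{ART}. Elimination of $n$ states is known to give a differential equation of order at most $n$ (see \cite{WANSON}), and dimension counts on jets underlie \cite{SUS}. Our induction on Lie derivatives follows the pattern of Norris' lemma for noise-driven equations \cite{NOR}. The new point is that the exceptional $n$-jets form a set too small to contain those of a rich signal, whatever the system.

We proceed from the particular to the general. Section~\ref{sec:case} treats a first-order plant. The main results are stated in Section~\ref{sec:main}, applied to networks in Section~\ref{sec:channels}, and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes.

\subsection{Mathematical preliminaries}

Smooth means $C^\infty$ and analytic means real analytic. The maps $f$ and $h$ are at least smooth on $\R^n\times\R^m$, and $h$ may be vector valued. We write $v$ for a value of the input, and $J^rw=(w,\dot w,\dots,w^{(r)})$. A null set has Lebesgue measure zero. We put $\mathcal H(\delta,\Delta)=\{x:\delta\le|x|\le\Delta\}$ and $\mathcal B(\Delta)=\mathcal H(0,\Delta)$.

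The origin is \emph{uniformly globally stable} (UGS) if $|x(t)|\le\gamma(|x(t_\circ)|)$ for some $\gamma\in\mathcal K_\infty$, all solutions and all $t\ge t_\circ$. It is \emph{uniformly globally asymptotically stable} (UGAS) if, in addition, for all $R,\varepsilon>0$ there is $T$ such that $|x(t_\circ)|\le R$ implies $|x(t)|\le\varepsilon$ for $t\ge t_\circ+T$. A function $\Phi(t)$ is PE if $\int_t^{t+T}\Phi\Phi^\top d\tau\ge\mu I$ for some $T,\mu>0$ and all $t$ in its domain.

\begin{definition}[Richness]
A signal $w:\R\to\R^m$ is \emph{rich of order $r$} if $J^rw$ is bounded and Lipschitz, and there are $c>0$ and a nonempty bounded open set $U\subset\R^{m(r+1)}$ such that
\begin{equation}\label{rich}
\liminf_{T\to\infty}\ \inf_{t\in\R}\ \frac1T\int_t^{t+T}\psi(J^rw(\tau))\,d\tau\ \ge\ c\int_U\psi(z)\,dz
\end{equation}
for every continuous $\psi\ge0$. We then say that $w$ is rich \emph{on $U$}, and we denote by $U_\circ$ the projection of $U$ on the first $m$ coordinates.
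\end{definition}

If (\ref{rich}) is required only for squares of linear forms, it is ordinary PE of $J^rw$. Shrinking $U$ to a box shows that richness of order $r$ implies richness of each lower order.

A \emph{multisine} is a scalar signal $a_0+\sum_{j=1}^Ma_j\cos(\omega_jt+\vartheta_j)$ with $M\ge1$, nonzero $a_1,\dots,a_M$ and distinct $\omega_j>0$. Its \emph{rank} is the dimension of the rational span of its frequencies.

\begin{fact}\label{fact:sine}
A multisine is rich of order $r$ if and only if its rank is at least $r+1$. A vector of such multisines is rich of order $r$ if the rational spans of their frequencies form a direct sum. The signal $\sum_{j\ge1}2^{-j}\cos(t/\sqrt{p_j})$, where $p_j$ is the $j$th prime, is rich of every order.
\end{fact}

Let $L\varphi=\frac{\partial\varphi}{\partial x}f(x,v)$. Denote by $\cO_\ell$ the finite set of functions obtained from the components of $h$ by at most $\ell$ applications of the operators $L,\partial_{v_1},\dots,\partial_{v_m}$, in any order. Put $\cO=\bigcup_\ell\cO_\ell$ and
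\[
Z=\{(x,v):\varphi(x,v)=0\ \text{for all }\varphi\in\cO\},\qquad Z_v=\{x:(x,v)\in Z\}.
\]

\begin{definition}[Silent states]
A state is \emph{silent} if every piecewise constant input applied from it gives $y\equiv0$ as long as the solution exists. The set of silent states is denoted by $S$.
\end{definition}

\begin{fact}\label{fact:silent}
If $f$ and $h$ are analytic, then $Z=S\times\R^m$. The set $S$ is closed, and it is invariant in both time directions under every locally bounded measurable input.
\end{fact}

Facts~\ref{fact:sine} and~\ref{fact:silent} are proved in the Appendix; the second is standard. We also use the following case of \cite[Theorem 1]{TLPP}.

\begin{fact}[Nested Matrosov theorem]\label{fact:mat}
Let the origin be UGS and let $\zeta(t)$ be bounded and continuous. Let $V_1(t,x),\dots,V_j(t,x)$ be smooth, and bounded on bounded sets of $x$ uniformly in $t$. Suppose that $\dot V_i\le Y_i(x,\zeta(t))$ with $Y_i$ continuous, that $Y_i\le0$ wherever $Y_1,\dots,Y_{i-1}$ vanish, and that $Y_1,\dots,Y_j$ vanish together only where $x=0$. Then the origin is UGAS.
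\end{fact}

\section{The first-order plant: a case study}\label{sec:case}

For polynomial data and $n=1$, the mechanism is elementary.

\begin{proposition}\label{prop:case}
Let $n=m=1$ and $w(t)=\cos t+\cos\sqrt2\,t$. Let $f$ be a polynomial such that $f(x,\cdot)\not\equiv0$ for every $x$, and let $\Phi$ be a vector of linearly independent polynomials in $(x,v)$. Then $\Phi(x(t),w(t))$ is PE along every solution that is bounded on $[t_\circ,\infty)$.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:case}}

Suppose not. Then there are unit vectors $p_k$ and intervals of length $2k$ on which the integral of $(p_k^\top\Phi)^2$ tends to zero. Center these intervals at zero and apply the Arzel\`a--Ascoli theorem. We obtain a signal $\bar w=\cos(t+\vartheta_1)+\cos(\sqrt2\,t+\vartheta_2)$, a corresponding solution $\bar x$ on $\R$, and a nonzero polynomial $P$ with $P(\bar x,\bar w)\equiv0$. Choose such a $P$ of least degree.

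If $P$ does not involve $v$, then $\bar x$ is constant and $f(\bar x,\cdot)\equiv0$, which is excluded. Otherwise the analytic function $\partial_vP(\bar x,\bar w)$ is not identically zero, and
\begin{equation}\label{case}
\dot{\bar w}=-\frac{LP(\bar x,\bar w)}{\partial_vP(\bar x,\bar w)} .
\end{equation}
Thus $\dot{\bar w}$ belongs to the field $\R(\bar x,\bar w)$, whose transcendence degree is at most one. Hence $(\bar w,\dot{\bar w})$ stays on an algebraic curve. But the closure of its range is the image of
\[
(\theta_1,\theta_2)\mapsto(\cos\theta_1+\cos\theta_2,\ -\sin\theta_1-\sqrt2\sin\theta_2),
\]
which has interior points because the Jacobian is not identically zero. \qed

\medskip
Equation (\ref{case}) shows that a relation which really involves the input turns the plant into a generator of that input. A plant with one state is too small to generate two independent frequencies. Beyond polynomials we have neither degrees nor transcendence degrees, and their place will be taken by measure and dimension.

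\section{An invariance principle using rich signals}\label{sec:main}

Our first theorem states that excitation passes through a smooth system.

\begin{theorem}\label{thm:pe}
Let $f,h$ be smooth, let $K\subset\R^n$ be compact, and suppose the following.
\begin{assumption}\label{a1}
The signal $w$ is rich of order $r$ on $U$.
\end{assumption}
\begin{assumption}\label{a2}
The $(r+1)$-dimensional Hausdorff measure of $K$ is zero. (This always holds if $r\ge n$. For $r=n-1$ it means that $K$ is null.)
\end{assumption}
\begin{assumption}\label{a3}
There is $v\in U_\circ$ such that $K\cap Z_v=\emptyset$.
\end{assumption}
\noindent Then there are $T,\mu>0$ such that, for every $t$ and every solution of (\ref{sys}) that stays in $K$ on $[t,t+T]$,
\begin{equation}\label{pe}
\int_t^{t+T}|y(\tau)|\,d\tau\ge\mu .
\end{equation}
If $f,h$ also depend on a parameter $p$ in a compact metric space, are continuous in $(x,v,p)$, and satisfy these hypotheses for each $p$, then $T$ and $\mu$ can be chosen independently of $p$.
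\end{theorem}

For analytic systems we can dispense with Assumption~\ref{a3} and identify the limit set.

\begin{theorem}[Invariance principle]\label{thm:lasalle}
Let $f,h$ be analytic and let $w$ be rich of order $n$. Let $x(\cdot)$ be a solution of (\ref{sys}) that is bounded on $[t_\circ,\infty)$.
\begin{enumerate}
\item[(a)] If $y\equiv0$ on $[t_\circ,\infty)$, then $x(t_\circ)\in S$.
\item[(b)] If $y(t)\to0$, then $S\neq\emptyset$ and $\operatorname{dist}(x(t),S)\to0$.
\end{enumerate}
Order $n-1$ suffices if, for some nonconstant analytic $V:\R^n\to\R$, the function $V(x(t))$ is constant in case (a), or convergent in case (b).
\end{theorem}

The next result has the form of Matrosov's theorem, but it needs only one function.

\begin{theorem}\label{thm:ugas}
Let $f,h$ be smooth. The origin of (\ref{sys}) is UGAS provided that the following hold.
\begin{assumption}
The origin is UGS.
\end{assumption}
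\begin{assumption}\label{a5}
For each $\Delta>0$ there are a $C^1$ function $V(t,x)$, bounded on $\R\times\mathcal B(\Delta)$, and a continuous positive definite function $\alpha$, such that $\dot V\le-\alpha(|h(x,w(t))|)$ on $\R\times\mathcal B(\Delta)$.
\end{assumption}
\begin{assumption}\label{a6}
The signal $w$ is rich of order $n$ on $U$, and $Z_v\subset\{0\}$ for some $v\in U_\circ$.
\end{assumption}
\noindent If the functions $V$ do not depend on $t$ and have null level sets, then order $n-1$ suffices in Assumption~\ref{a6}.
\end{theorem}

\begin{corollary}\label{cor:iff}
Let $f$ and $V:\R^n\to\R$ be analytic, with $V$ positive definite and proper, and put $h=LV$. Let $w$ be rich of order $n-1$, and suppose that $h(x,w(t))\le0$ for all $x$ and $t$. Then every solution converges to $S$, and the following are equivalent:
\begin{enumerate}
\item[(i)] the origin is UGAS under $w$;
\item[(ii)] each state can be driven asymptotically to the origin by some locally bounded measurable input, which may depend on that state;
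\item[(iii)] no nonzero state is silent.
\end{enumerate}
\end{corollary}

\begin{proof}
The origin is UGS, $V(x(t))$ converges, and $y\to0$ by Barb\u{a}lat's lemma. So Theorem~\ref{thm:lasalle} gives convergence to $S$. Clearly (i) implies (ii). By Fact~\ref{fact:silent}, $V$ is constant along every solution issued from $S$, so (ii) implies (iii). Finally, the level sets of a nonconstant analytic function are null, so (iii) implies (i) by Theorem~\ref{thm:ugas}.
\end{proof}

For multisines, Theorems~\ref{thm:pe} and~\ref{thm:lasalle} thus call for rank $n+1$, and Corollary~\ref{cor:iff} calls for rank $n$. Neither can be lowered, however many harmonics the signal contains.

\begin{theorem}[Optimality]\label{thm:sharp}
Let $w$ be any multisine.
\begin{enumerate}
\item[(a)] If its rank is at most $n$, there is a Hurwitz, controllable linear system on $\R^n$, with a polynomial output, that has no silent state but has a bounded solution under $w$ with $y\equiv0$.
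\item[(b)] If its rank is at most $n-1$, there is a polynomial system on $\R^n$ for which $V=|x|^2/2$ satisfies $h:=LV\le0$ everywhere and no nonzero state is silent, but some solution under $w$ stays on the unit sphere.
\end{enumerate}
\end{theorem}

\begin{remark}
Boundedness cannot be omitted from Theorem~\ref{thm:lasalle}. For analytic scalar $w$, the system $\dot x=1$, $h=v-w(x)$ has no silent state, yet $y\equiv0$ along $x(t)=t$. Nor can Assumption~\ref{a3} be replaced, for smooth systems, by the absence of silent states. To see this, take $\dot x=-x+v$ and a smooth $h$ that vanishes exactly on a large ball.
\end{remark}

\subsection{Example: identification revisited}

Call the plant \emph{accessible} if the set reachable from each state by piecewise constant inputs has interior points. Proposition~\ref{prop:case} now extends to any order.

\begin{corollary}\label{cor:reg}
Let $f$ be analytic and accessible, let $w$ be rich of order $n$, and let $x(\cdot)$ be a solution that is bounded on $[t_\circ,\infty)$.
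\begin{enumerate}
\item[(a)] If $\Phi(x,v)$ is a vector of linearly independent analytic functions, then $\Phi(x(t),w(t))$ is PE.
\item[(b)] Let $e(x,v,p)$, $p\in\R^q$, be continuous. Suppose that $e(\cdot,\cdot,p)$ is analytic and not identically zero for each $p\ne0$. Then for $0<\delta\le\Delta$ there are $T,\mu>0$ such that
\[
\int_t^{t+T}|e(x(\tau),w(\tau),p)|\,d\tau\ge\mu\qquad\text{for all } t\ge t_\circ,\ \ \delta\le|p|\le\Delta .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $h=e(\cdot,\cdot,p)$ with $p\ne0$. If $S$ were nonempty, it would have interior points by accessibility, and $h$ would vanish identically. So $Z=\emptyset$, and Theorem~\ref{thm:pe} gives (b). For (a), take $e=p^\top\Phi$ and use the Cauchy--Schwarz inequality.
\end{proof}

Part (b) is the uniform $\delta$-PE property used in \cite{TLPP,LPPT}. In both parts $n+1$ frequencies suffice for a scalar input, \emph{whatever the number of unknown parameters}. In fact no parameterization is needed.

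\begin{corollary}
Let two analytic single-input systems, each with at most $n$ states, be driven from given initial states by the same multisine of rank at least $2n+1$. Suppose that both solutions are bounded on $[t_\circ,\infty)$ and that the outputs agree on an interval of positive length. Then these initial states give equal outputs for every piecewise constant input, as long as both solutions exist.
\end{corollary}

\begin{proof}
The outputs are analytic in time, so they agree on $[t_\circ,\infty)$. Apply Theorem~\ref{thm:lasalle}(a) to the product system, with the difference of the outputs as its output.
\end{proof}

We also obtain explicit regularly persistent inputs, as required by Kalman-type observers for state-affine systems \cite{BCC}.

\begin{corollary}
Let $A(v),C(v)$ be analytic, and suppose that $\dot x=A(w)x$, $y=C(w)x$ has no nonzero silent state. If $w$ is rich of order $n-1$, there are $T,\mu>0$ such that $\int_t^{t+T}|y|^2d\tau\ge\mu|x(t)|^2$ for all solutions and all $t$.
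\end{corollary}

\begin{proof}
The direction $z=x/|x|$ obeys $\dot z=Az-(z^\top Az)z$. Apply Theorem~\ref{thm:pe} to this equation, with output $Cz$ and with $K$ the unit sphere. Then use the Cauchy--Schwarz inequality and the bound $|x(\tau)|\ge e^{-aT}|x(t)|$ on $[t,t+T]$, where $a=\sup_t|A(w(t))|$.
\end{proof}

\subsection{Periodic signals and the choice of auxiliary functions}

Rational independence cannot be realized with finite precision. For polynomial systems only a finite part of it is needed.

\begin{theorem}\label{thm:periodic}
For all $n$ and $d$ there are positive integers $\kappa$ and $N$ with the following property. Let $m=1$, and let $f$ and $V$ be polynomials of degree at most $d$. Suppose that $V$ is positive definite and proper, that $h:=LV\le0$ everywhere, and that no nonzero state is silent. Let $w$ be a multisine with frequencies $\omega_1,\dots,\omega_n$ such that
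\begin{equation}\label{nonres}
\beta\cdot\omega\ne0\qquad\text{for all }\beta\in\mathbb Z^n\text{ with }0<\max_j|\beta_j|\le\kappa .
\end{equation}
Then the origin is UGAS. Moreover, if $y_i(t,x)$ denotes the $i$th total time derivative of $h(x,w(t))$, then
\begin{equation}\label{family}
V_1=V,\qquad V_{i+1}=-y_{i-1}\,y_i,\quad i=1,\dots,N,
\end{equation}
is a nested Matrosov family in the sense of Fact~\ref{fact:mat}.
\end{theorem}

For instance, $\omega_j=(\kappa+1)^{j-1}$ satisfies (\ref{nonres}). So one periodic signal with $n$ sinusoids serves all these systems. Products of consecutive derivatives as in (\ref{family}) are known from the time-invariant theory \cite{MALMAZ}. The content of the theorem is the condition on $w$ under which they succeed.

\section{Communication channels on an arbitrary graph}\label{sec:channels}

\subsection{Problem setting and its solution}

Place at each vertex $i$ of a finite simple graph a passive integrator of the kind considered in \cite{TLPP}:
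\[
\dot x_i=B_i(x_i)u_i,\qquad y_i=h_i(x_i)=B_i(x_i)^\top\nabla W_i(x_i).
\]
All ports have the same dimension, and $n$ is the total number of states. We assume that $B_i$ and $W_i$ are smooth, that $W_i$ is positive definite and proper, that $\frac{\partial h_i}{\partial x_i}B_i$ is everywhere invertible, and that $h_i$ vanishes only at $x_i=0$. Each edge $e=\{i,j\}$, $i<j$, carries a scalar gain $g_e=g_{ij}=-g_{ji}$. The vertices of a nonempty set $\mathcal D$ are damped:
\[
u_i=\sum_{j\sim i}g_{ij}y_j-\begin{cases}\sigma(y_i),&i\in\mathcal D,\\0,&i\notin\mathcal D,\end{cases}
\]
where $\sigma$ is smooth and $s^\top\sigma(s)>0$ for $s\ne0$. In \cite{TLPP} the graph is a path damped at one end, and the gains have a product structure. We ask which graphs can be stabilized, and by what kind of excitation.

Color $\mathcal D$ black and the other vertices white. Whenever a black vertex has exactly one white neighbor, color that neighbor black. The set $\mathcal D$ is \emph{zero forcing} if all vertices eventually become black. This notion is familiar from the study of time-invariant networks \cite{MZC,KBSP}.

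\begin{theorem}\label{thm:graph}
\leavevmode
\begin{enumerate}
\item[(a)] If $\mathcal D$ is zero forcing, the origin is UGAS for all bounded Lipschitz gains $g_e(t)$ whose product is PE. If $\mathcal D$ is not zero forcing, there are smooth periodic gains with PE product for which the network of scalar integrators $\dot x_i=u_i$, $y_i=x_i$ is not UGAS.
\item[(b)] Let $g_e=\gamma_e(x,w_e(t))$, where $\gamma_e$ is smooth, $\partial\gamma_e/\partial v_e\ne0$ for $x\ne0$, and $w=(w_e)$ is rich of order $n-1$. Then the origin is UGAS if and only if every connected component of the graph meets $\mathcal D$.
\end{enumerate}
\end{theorem}

Part (b) allows gains that fade at the origin, such as $|x|^2w_e(t)$. It also allows nearly constant gains, such as $1+\varepsilon\sum_{l=1}^n\cos(\sqrt{p_{e,l}}\,t)$ with distinct primes $p_{e,l}$ and any $\varepsilon\neq0$.

\subsection{Proof of Theorem \ref{thm:graph}}

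\subsubsection{Necessity}

A component without a damper conserves the sum of its $W_i$. This proves necessity in (b).

For (a), let $F\ne\emptyset$ be the set of vertices that remain white. Each vertex outside $F$ has either no neighbor or at least two neighbors in $F$. So we can attach numbers $c_{ij}\ne0$ to the edges with $i\notin F$, $j\in F$, in such a way that $\sum_jc_{ij}=0$ for each $i$. Let $G$ be a skew-symmetric matrix indexed by $F$, with entries $\pm1$ on edges and zero elsewhere. Put $z(s)=e^{sG}\one$, where $\one$ is the vector of ones. Choose $\varepsilon>0$ so that $z(s)$ has positive entries for $|s|\le\varepsilon$, and let $s=\varepsilon\sin t$.

Take $g_{jl}=\dot s\,G_{jl}$ inside $F$, take $g_{ij}=\dot s\,c_{ij}/z_j(s)$ for $i\notin F$, $j\in F$, and take $g_e=\dot s$ on the other edges. The product of these gains is periodic and not identically zero, so it is PE. Setting $x_j=z_j(s(t))$ on $F$ and $x_i=0$ elsewhere gives a nonzero periodic solution.

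\subsubsection{Sufficiency}

By skew symmetry, $V=\sum_iW_i$ satisfies $\dot V=-\sum_{i\in\mathcal D}y_i^\top\sigma(y_i)$. Hence the origin is UGS, and Assumption~\ref{a5} holds with $h=(y_i)_{i\in\mathcal D}$.

For (a), suppose that UGAS fails. Claims~\ref{cl:limit} and~\ref{cl:ugas} below, with $r=0$, give limiting gains with PE product and a solution that never vanishes, along which $y_i\equiv0$ for $i\in\mathcal D$. On some interval all these gains are nonzero. There, $y_i\equiv0$ implies $u_i\equiv0$. If also $y_l\equiv0$ for all neighbors $l$ of $i$ except $j$, it follows that $y_j\equiv0$. By zero forcing all outputs vanish, so $x=0$, a contradiction.

For (b), let $I$ be the ideal generated by $\cO$ in the smooth functions on $\{x\ne0\}\times\R^m$. It is closed under $L$ and $\partial_{v_e}$, and its elements vanish on $Z$. For an edge $e=\{i,j\}$,
\[
\partial_{v_e}Ly_i=\pm\frac{\partial\gamma_e}{\partial v_e}\,\frac{\partial h_i}{\partial x_i}B_i\;y_j .
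\]
The factor in front of $y_j$ is invertible. So if the components of $y_i$ belong to $I$, then so do those of $y_j$. By connectedness this holds for every vertex, whence $Z_v\subset\{0\}$ for all $v$. Also $\nabla V\ne0$ for $x\ne0$, so $V$ has null level sets. Theorem~\ref{thm:ugas} gives UGAS. \qed

\section{Proofs of Theorems \ref{thm:pe}--\ref{thm:periodic}}\label{sec:proofs}

We begin with four claims. By a \emph{hidden motion} in a compact set $K$ we mean a solution $x:\R\to K$ with $y\equiv0$.

\begin{claim}\label{cl:limit}
Let $J^rw$ be bounded and Lipschitz, and let $x_k:[t_k-k,t_k+k]\to K$ be solutions, with $K$ compact. Along a subsequence, $x_k(t_k+\cdot)$ and $J^rw(t_k+\cdot)$ converge locally uniformly to $\bar x$ and $J^r\bar w$, where $\bar x:\R\to K$ is a solution for the \emph{limiting signal} $\bar w$. Every bound $\int_t^{t+T}\psi(J^rw)\,d\tau\ge\mu$ that holds for all $t$, with $\psi$ continuous, also holds for $\bar w$. In particular, $\bar w$ is rich of order $r$ on $U$ if $w$ is. The same is true with a convergent sequence of parameters as in Theorem~\ref{thm:pe}.
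\end{claim}

\begin{proof}
The functions are uniformly bounded and uniformly Lipschitz. Apply the Arzel\`a--Ascoli theorem. Then pass to the limit in the integral forms of (\ref{sys}) and of $\frac{d}{dt}w^{(i)}=w^{(i+1)}$, $i<r$, and in the given bound.
\end{proof}

\begin{claim}\label{cl:ugas}
Let $J^rw$ be bounded and Lipschitz, and let Assumption~\ref{a5} hold. If the origin is UGS but not UGAS, then some limiting signal has a hidden motion in a set $\mathcal H(\delta,\Delta)$ with $\delta>0$. If $V$ does not depend on $t$, this motion can be taken in a level set of $V$.
\end{claim}

\begin{proof}
There are $R,\varepsilon>0$ and, for each $k$, a solution that starts in $\mathcal B(R)$ and lies outside $\mathcal B(\varepsilon)$ at some instant at least $2k^2$ time units later. By UGS it remains in $\mathcal H(\delta,\Delta)$ until that instant, with $\delta=\gamma^{-1}(\varepsilon)$ and $\Delta=\gamma(R)$. Let $|V|\le b$ on $\R\times\mathcal B(\Delta)$. On one of $k$ consecutive intervals of length $2k$, the decrease of $V$ is at most $2b/k$, and hence so is the integral of $\alpha(|y|)$. Apply Claim~\ref{cl:limit} to these intervals.
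\end{proof}

Write the points of $\R^{m(r+1)}$ as $J=(v^0,\dots,v^r)$, and introduce the total derivative
\[
D\varphi=\frac{\partial\varphi}{\partial x}f(x,v^0)+\sum_{l\ge0}\frac{\partial\varphi}{\partial v^l}v^{l+1}.
\]
Given a compact set $K$ and $\varphi\in\cO$, define the set of exceptional jets
\begin{equation}\label{Nphi}
N_\varphi=\bigl\{J:\ \exists\,x\in K\text{ with }\partial_v\varphi(x,v^0)\ne0\text{ and }D^i\varphi(x,J)=0,\ 0\le i\le r\bigr\}.
\end{equation}

\begin{claim}\label{cl:null}
Under Assumption~\ref{a2}, each $N_\varphi$ is a null Borel set.
\end{claim}

\begin{proof}
Fix $j$, and consider the part of $N_\varphi$ defined with $\partial_{v_j}\varphi\ne0$ in place of $\partial_v\varphi\ne0$. It is the projection of a $\sigma$-compact set, hence Borel. Split $J=(J',J'')$, where $J'=(v_j^0,\dots,v_j^r)$.

The function $D^i\varphi$ depends only on $x,v^0,\dots,v^i$, and by induction $\partial D^i\varphi/\partial v_j^i=\partial_{v_j}\varphi$. So the Jacobian of $(\varphi,D\varphi,\dots,D^r\varphi)$ with respect to $J'$ is triangular and invertible. By the implicit function theorem, the pairs $(x,J)$ in question are covered by countably many smooth graphs $J'=\Psi(x,J'')$. For fixed $J''$, each $\Psi(\cdot,J'')$ is locally Lipschitz on an open subset of $\R^n$. By Assumption~\ref{a2}, it maps the part of $K$ in its domain to a null subset of $\R^{r+1}$. Fubini's theorem finishes the proof.
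\end{proof}

\begin{claim}\label{cl:jet}
Let $J^rw$ be Lipschitz, and let $x(\cdot)$ be a solution with values in $K$ and $y\equiv0$ on an interval. For almost every $t$ in this interval the following holds for all $\ell$: if $J^rw(t)\notin\bigcup_{\varphi\in\cO_\ell}N_\varphi$, then every function in $\cO_{\ell+1}$ vanishes at $(x(t),w(t))$.
\end{claim}

\begin{proof}
Fix $\varphi\in\cO$ and put $a(t)=\varphi(x(t),w(t))$. For $i\le r$, the derivative $a^{(i)}(t)=D^i\varphi(x(t),J^rw(t))$ is locally Lipschitz. The derivative of a locally Lipschitz function vanishes almost everywhere on its zero set. Hence, at almost every zero $t$ of $a$, the signal $w$ is differentiable, $\dot a(t)=0$, and $a^{(i)}(t)=0$ for all $i\le r$.

If also $J^rw(t)\notin N_\varphi$, then (\ref{Nphi}) forces $\partial_v\varphi=0$ at $(x(t),w(t))$. Therefore
\[
0=\dot a(t)=L\varphi+\partial_v\varphi\,\dot w(t)=L\varphi .
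\]
Since $\cO$ is countable, a single null set of times serves for all $\varphi$. The claim follows by induction on $\ell$, starting from $h=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pe}}

Suppose that (\ref{pe}) fails for $T=2k$ and $\mu=1/k$, for every $k$. Claim~\ref{cl:limit} gives a signal $\bar w$, rich of order $r$ on $U$, with a hidden motion $\bar x$ in $K$. If there is a parameter, we fix it from now on at its limiting value.

Let $\Omega$ be the closure of the set of time translates of $(\bar x,J^r\bar w)$ under locally uniform convergence. It is a compact metric space on which the shifts $\Theta_t$ act continuously. Each of its elements is a pair $(\tilde x,J^r\tilde w)$, where $J^r\tilde w$ is Lipschitz and $\tilde x$ is a hidden motion in $K$ for $\tilde w$. Let $\mathbb P$ be a weak limit point, as $T\to\infty$, of the probability measures
\[
\frac1T\int_0^T\delta_{\Theta_t(\bar x,J^r\bar w)}\,dt .
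\]
Then $\mathbb P$ is shift invariant. By (\ref{rich}), $\int\psi(J^r\tilde w(0))\,d\mathbb P\ge c\int_U\psi$ for all continuous $\psi\ge0$. Consequently
\begin{equation}\label{minor}
\mathbb P\{J^r\tilde w(0)\in E\}\ge c\operatorname{vol}(E)\qquad\text{for all Borel sets }E\subset U.
\end{equation}

The set $N_*=\bigcup_{\varphi\in\cO}N_\varphi$ is null by Claim~\ref{cl:null}. Consider the Borel set
\[
\Omega'=\{(\tilde x,J^r\tilde w)\in\Omega:\ J^r\tilde w(0)\notin N_*,\ \ (\tilde x(0),\tilde w(0))\notin Z\}.
\]
By Claim~\ref{cl:jet}, every orbit of the shift spends a null set of times in $\Omega'$. Invariance and Fubini's theorem give
\[
\mathbb P(\Omega')=\int_\Omega\int_0^1 1_{\Omega'}\circ\Theta_t\;dt\,d\mathbb P=0 .
\]

On the other hand, $Z$ is closed and $K$ is compact. So the point $v$ of Assumption~\ref{a3} has an open neighborhood $G$ with $(K\times G)\cap Z=\emptyset$. The set $U'=\{J\in U:v^0\in G\}$ is open and nonempty. Every element of $\Omega$ with $J^r\tilde w(0)\in U'\setminus N_*$ belongs to $\Omega'$. By (\ref{minor}), $\mathbb P(\Omega')\ge c\operatorname{vol}(U')>0$, a contradiction. \qed

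\subsection{Proof of Theorem \ref{thm:lasalle}}

We use two results of analytic geometry. The ring of functions analytic near a compact box is Noetherian \cite{FRI}. The projection of a bounded semianalytic set is subanalytic, and a subanalytic set has the same dimension as its closure \cite{BIEMIL}. In particular, a null subanalytic set is nowhere dense.

(a) Let $K$ be a closed ball that contains the solution, and let $r=n$. If $V$ is given, intersect the ball with the relevant level set of $V$, and let $r=n-1$. In both cases $K$ is compact and semianalytic, and Assumption~\ref{a2} holds. Let $C$ be a compact box that contains the range of $J^rw$, and let $C_\circ$ be its projection on the first $m$ coordinates. By the Noetherian property there is $\ell$ such that all common zeros of $\cO_\ell$ in $K\times C_\circ$ belong to $Z$.

By (\ref{Nphi}) and Claim~\ref{cl:null}, each $N_\varphi\cap C$ is subanalytic and null. So the closure $N_*$ of the \emph{finite} union $\bigcup_{\varphi\in\cO_\ell}(N_\varphi\cap C)$ is nowhere dense. By (\ref{rich}), the closure of $J^rw([t_\circ,\infty))$ contains $U$. Hence $J^rw(t)\notin N_*$ on some open interval of times. By Claim~\ref{cl:jet}, $(x(t),w(t))\in Z$ at some such time. By Fact~\ref{fact:silent}, $x(t)\in S$, and therefore $x(t_\circ)\in S$.

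(b) Let $x(t_k)\to x_*$ with $t_k\to\infty$. Claim~\ref{cl:limit} gives a rich limiting signal with a hidden motion through $x_*$. If $V(x(t))$ converges, then $V$ is constant along this motion. By (a), $x_*\in S$. Thus all limit points of the bounded solution lie in $S$. \qed

\subsection{Proof of Theorem \ref{thm:ugas}}

If UGAS fails, Claims~\ref{cl:limit} and~\ref{cl:ugas} give a limiting signal, rich on $U$, with a hidden motion in $K=\mathcal H(\delta,\Delta)$. This contradicts Theorem~\ref{thm:pe} with $r=n$. If $V$ does not depend on $t$ and has null level sets, intersect $K$ with the level set that contains the motion, and use $r=n-1$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{claim}\label{cl:rel}
Let $w$ be a multisine of rank at most $k$. There are distinct $\lambda_1,\dots,\lambda_k>0$ and a real polynomial $P(\xi,v)$ on $\R^k\times\R$, of some total degree $d\ge1$, with two properties. Each monomial $\xi_i^d$ occurs in $P$. The solution of $\dot\xi_i=-\lambda_i\xi_i+w$, $i=1,\dots,k$, that is bounded on $\R$ satisfies $P(\xi(t),w(t))\equiv0$.
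\end{claim}

\begin{proof}
Write $w=c_0+\sum_{a=1}^Mc_ae^{s_at}$, with nonzero $c_1,\dots,c_M$ and distinct nonzero imaginary $s_a$. The coordinates of the curve $z(t)=(e^{s_at})_a\in\C^M$ are Laurent monomials in at most $k$ exponentials. So its Zariski closure $X$ in complex projective space has dimension at most $k$, and the part $X_\infty$ of $X$ at infinity has dimension at most $k-1$. Define
\[
\ell_0(z)=\sum_ac_az_a,\qquad \ell_\lambda(z)=\sum_a\frac{c_az_a}{s_a+\lambda}\quad(\lambda>0).
\]

The flow $z_a\mapsto e^{s_at}z_a$ preserves $X_\infty$. It preserves each irreducible component, since the group $\R$ acts trivially on any finite set. If $\ell_0$ vanished on a component containing $[z]$, we would have $\sum_ac_az_ae^{s_at}\equiv0$, and so $z=0$. Hence $X_\infty\cap\{\ell_0=0\}$ has dimension at most $k-2$. Here a negative dimension means the empty set.

For fixed $z\ne0$, the function $\lambda\mapsto\ell_\lambda(z)$ has finitely many zeros. So we can choose distinct $\lambda_1,\dots,\lambda_k$ successively, in such a way that $\ell_{\lambda_i}$ vanishes identically on no irreducible component of any of the sets
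\[
Y_I=X_\infty\cap\{\ell_0=0\}\cap\{\ell_{\lambda_l}=0,\ l\in I\},\qquad I\subset\{1,\dots,i-1\}.
\]
Then $\dim Y_I\le k-2-|I|$ for all $I\subset\{1,\dots,k\}$. In particular, $Y_I$ is empty when $|I|=k-1$.

The bounded solution is $\xi_i=c_0/\lambda_i+\ell_{\lambda_i}(z(t))$, and $w=c_0+\ell_0(z(t))$. Since the sets $Y_I$ with $|I|=k-1$ are empty, this affine map $z\mapsto(\xi,v)$ extends to a morphism from $X$ to projective $(k+1)$-space, and its image misses the points at infinity of the $k$ axes $\xi_i$. The image is a projective variety. Hence some homogeneous polynomial vanishes on it and at none of these $k$ points. Dehomogenize this polynomial and multiply it by the polynomial with conjugate coefficients to obtain $P$.
\end{proof}

Put $\Lambda=\operatorname{diag}(\lambda_i)$. The pair $(-\Lambda,\one)$ is controllable.

For (a), take $k=n$, the system $\dot\xi=-\Lambda\xi+\one v$, and $h=P$. By controllability, a silent state would force $P\equiv0$.

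For (b), take $k=n-1$ and write $x=(x',x_n)$. Define the polynomial $H(x,v)=x_n^dP(x'/x_n,v)$, and define the matrix $A(v)$ by $A(v)x=(-\Lambda x'+\one vx_n,\,0)$. Let
\[
f(x,v)=|x|^2A(v)x-\bigl(x^\top A(v)x\bigr)x-H(x,v)^2x .
\]
Then $h=LV=-H^2|x|^2$. If $\xi(t)$ is the bounded solution of Claim~\ref{cl:rel}, then $\eta=(\xi,1)$ satisfies $\dot\eta=A(w)\eta$ and $H(\eta,w)=0$. Since $H$ is homogeneous in $x$, the curve $\eta/|\eta|$ is a solution on the unit sphere.

Suppose that some $x\ne0$ is silent. Under every piecewise constant input its norm keeps a constant value $\rho$, and $H\equiv0$. If $x_n\ne0$, then $\xi=x'/x_n$ obeys $\dot\xi=\rho^2(-\Lambda\xi+\one v)$, and controllability gives $P\equiv0$, which is false. If $x_n=0$, then $x_n$ remains zero and $x'(t)$ is a positive multiple of $e^{-\rho^2\Lambda t}x'(0)$. So $x(t)$ converges to a point $\pm\rho e_i$ with $i\le k$. At this point $H$ equals $(\pm\rho)^d$ times the coefficient of $\xi_i^d$ in $P$. This is not zero, again a contradiction. \qed

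\subsection{Proof of Theorem \ref{thm:periodic}}

Let $q$ be the vector of coefficients of $(f,V)$. The elements of $\cO$ are polynomials in $(q,x,v)$. By Hilbert's basis theorem, finitely many of them define $Z$ for all $q$ at once. By Fact~\ref{fact:silent} and the Tarski--Seidenberg theorem, the set $Q$ of those $q$ that satisfy the hypotheses is therefore semialgebraic.

Generate the signal by $\dot\zeta_j=\mathrm i\omega_j\zeta_j$ and $w=a_0+\sum_{j=1}^n\operatorname{Re}\zeta_j$, with $\zeta_j\in\C=\R^2$. The derivatives $y_i$ become polynomials in $(q,a_0,\omega,x,\zeta)$. By Hilbert's theorem again, there is $N=N(n,d)\geq1$ such that all $y_i$ vanish wherever $y_0,\dots,y_N$ do. The set
\[
\Gamma=\{\omega\in\R^n:\ \exists\,q\in Q,\ a_0,\ x\ne0,\ \zeta_1\neq0,\dots,\zeta_n\ne0\ \text{ with }\ y_0=\dots=y_N=0\}
\]
is semialgebraic and depends only on $n$ and $d$.

Let $\omega\in\Gamma$. The corresponding solution is bounded in forward time and analytic, so $y\equiv0$ and $V$ is constant along it. If the $\omega_j$ were rationally independent, $w$ would be rich of order $n-1$, and Theorem~\ref{thm:lasalle}(a) would make $x$ a nonzero silent state. Hence $\Gamma$ is covered by the countably many hyperplanes $\beta\cdot\omega=0$, $\beta\in\mathbb Z^n\setminus\{0\}$.

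A semialgebraic set is a finite union of connected analytic submanifolds \cite{BCR}. By Baire's theorem, each of these has a nonempty relatively open part in one of the hyperplanes. By analyticity it lies entirely in that hyperplane. So finitely many hyperplanes cover $\Gamma$. Let $\kappa$ bound the entries of their vectors $\beta$. Then (\ref{nonres}) implies $\omega\notin\Gamma$.

For such $\omega$, the derivatives of the functions (\ref{family}) are the values at $\zeta=\zeta(t)$ of
\[
Y_1=y_0-\sum_j\bigl(|\zeta_j|^2-a_j^2\bigr)^2,\qquad Y_{i+1}=-y_i^2-y_{i-1}y_{i+1}.
\]
We have $Y_1\le0$, with equality only if $y_0=0$ and all $\zeta_j\ne0$. By induction, $Y_1=\dots=Y_i=0$ implies $y_0=\dots=y_{i-1}=0$, and then $Y_{i+1}=-y_i^2\le0$. If $Y_1,\dots,Y_{N+1}$ all vanish, then $x=0$ because $\omega\notin\Gamma$. The origin is UGS, so Fact~\ref{fact:mat} gives UGAS. \qed

\section{Conclusions}\label{sec:concl}

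Along bounded solutions, an analytic system with $n$ states cannot keep its output at zero under $n+1$ independent frequencies unless it does so under every input. This gives an invariance principle in which the signal and the system are tested separately, and the number of frequencies is optimal for scalar inputs.

Richness is a condition for all systems of a given order at once, and a particular system may need much less. Our proofs give no estimates of $T$, $\mu$ or $\kappa$. For $m$ inputs we have shown that $m(n+1)$ frequencies suffice, but we have not determined the least number when the inputs share frequencies.

\appendix

\section{Useful facts on multisines and silent states}

\begin{proof}[Proof of Fact~\ref{fact:sine}]
Let the rank be $k$, and let $\nu_1,\dots,\nu_k$ be a basis of the additive group generated by the frequencies. Then $\omega_j=\beta_j\cdot\nu$, where the integer vectors $\beta_j$ span $\R^k$. Moreover $w(t)=W(\nu t)$, with $W(\theta)=a_0+\sum_ja_j\cos(\beta_j\cdot\theta+\vartheta_j)$. Put $\partial=\nu\cdot\nabla$ and $\Psi=(W,\partial W,\dots,\partial^{k-1}W)$, so that $J^{k-1}w(t)=\Psi(\nu t)$.

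Suppose that the Jacobian determinant of $\Psi$ vanishes identically. Work over the fraction field of the complex trigonometric polynomials. For some $i\le k-1$, the vector $\nabla\partial^iW$ lies in the span $E$ of the vectors $\nabla\partial^lW$, $l<i$. Then $E$ is stable under $\partial$, so it contains every $\nabla\partial^lW$. The numbers $0,\pm\omega_j$ are distinct. By a Vandermonde argument, each $e^{\mathrm i\beta_j\cdot\theta}$ is therefore a combination of the $\partial^lW$ with constant coefficients. Taking gradients shows that $E$ contains all $\beta_j$. This contradicts $\dim E\le k-1$.

Thus $\Psi$ is a diffeomorphism near some point, and the image of Haar measure under $\Psi$ dominates a positive multiple of Lebesgue measure on an open set. By Weyl's theorem, time averages of continuous functions along $\theta=\nu t$ converge to Haar averages, uniformly in the initial time. This proves richness of order $k-1$. The vector case follows in the same way on the product of the tori. If $r\ge k$, then $J^rw$ stays in a smooth image of the $k$-torus in $\R^{r+1}$. This image is compact and null, and the distance to it violates (\ref{rich}).

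For the infinite sum, the frequencies are rationally independent and the series converges uniformly with all its derivatives. So Weyl's theorem applies on the infinite torus. Under Haar measure, $J^rw$ is the sum of two independent terms: the contribution of the first $r+1$ sinusoids, and that of the others. The law of the first dominates a positive multiple of Lebesgue measure on a ball of some radius $2\varepsilon$. The second lies in some ball of radius $\varepsilon$ with positive probability. Hence the law of the sum dominates a positive multiple of Lebesgue measure on a ball of radius $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:silent}]
Consider an integral curve of $L$ or of $\partial_{v_j}$ through a point of $Z$. Along it, each $\varphi\in\cO$ is analytic and has all its derivatives equal to zero at that point. So $Z$ is invariant under these flows in both time directions. Hence $Z=S'\times\R^m$, where $S'$ is closed and invariant under all constant inputs. Since $h$ vanishes on $Z$, we have $S'\subset S$.

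Conversely, $h$ vanishes on $S\times\R^m$, and $S$ is forward invariant under constant inputs. So if $\varphi$ vanishes on $S\times\R^m$, then so do $L\varphi$ and $\partial_{v_j}\varphi$. This gives $S\subset S'$.

Finally, a bounded measurable input on a compact interval is the limit almost everywhere of uniformly bounded piecewise constant inputs, and the corresponding solutions converge. Since $S$ is closed, it is invariant under such inputs as well.
\end{proof}

\end{document}
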